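# The Space–Approximation Trade-off for Clustering with Outliers on Sliding Windows

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the memory needed to maintain $\alpha$-approximate centers for $(k,z)$-clustering with $m$ outliers in $\mathbb R^d$, for fixed $z$ and $k\ge2$. The algorithm may discard $s\le m$ extra points; write $\mu=km/(k+s)$. For windows of length $W\ge60km$ and coordinate ranges polynomial in $\alpha,d,W$, we prove that every randomized sliding-window algorithm needs
$$\Omega\Big(\frac{km}{s+1}+d\Big(k+\frac{\mu}{\alpha}+\sqrt{k\mu}\Big)\Big)$$
bits. We match this bound up to polylogarithmic factors when $s=0$ and $\alpha$ exceeds a constant, and for every $s\le m$ when $\alpha$ exceeds a polylogarithm. In the same ranges, insertion-only streams take $\widetilde\Theta(\mu+d(k+\mu/\alpha))$ bits. Expiration therefore adds two costs, $km/(s+1)$ and $d\sqrt{k\mu}$, and a weaker approximation ratio removes neither.

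## 1 Introduction

A few corrupted records can determine the optimum of a clustering objective. The usual remedy lets a solution ignore $m$ points (Charikar et al., 2001). For finite sets $X,C\subseteq\mathbb R^d$, put
$$\mathrm{cost}^{(m)}(X,C):=\min_{O\subseteq X,\,|O|\le m}\sum_{x\in X\setminus O}\mathrm{dist}^z(x,C),\qquad \mathrm{OPT}^{(m)}(X):=\min_{1\le|C|\le k}\mathrm{cost}^{(m)}(X,C).$$
The exponent $z$ is a fixed positive integer, equal to $1$ for $k$-median and $2$ for $k$-means. A set $C$ of at most $k$ centers is an *$(\alpha,s)$-solution* if
$$\mathrm{cost}^{(m+s)}(X,C)\le\alpha\cdot\mathrm{OPT}^{(m)}(X).$$
The case $s=0$ is ordinary approximation, and $s>0$ is the common bicriteria relaxation.

**The sliding-window setting.** At most $n$ distinct points of $[\Delta]^d$ arrive one at a time, and $X$ consists of the latest $W$ of them. In the insertion-only setting nothing expires. Without outliers, the two settings have nearly the same complexity: $\widetilde O(k)$ stored points give any fixed accuracy (Woodruff et al., 2023).

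**Coresets and centers.** Anonymous (2026) gave the first sliding-window coreset for clustering with outliers, and obtained approximate centers from it. At fixed accuracy, that algorithm stores $\widetilde O((d^z+kd)m)$ points. Its authors ask whether the product $kdm$ can be brought down to $O(m)$, as it can for offline coresets. We ask how far the memory can drop if we want only the centers, accept a weaker ratio, and allow extra outliers.

**Main result.** Throughout, $k\ge2$, $m,d\ge1$, $0\le s\le m$ and $\alpha\ge1$. Define $\mu:=km/(k+s)$ and
$$\mathsf{SW}:=\frac{km}{s+1}+d\Big(k+\frac\mu\alpha+\sqrt{k\mu}\Big),\qquad \mathsf{IO}:=\mu+d\Big(k+\frac\mu\alpha\Big).\tag{1}$$

**Theorem 1.1.** *Let $W\ge60km$, $n\ge2W$ and $\Delta\ge600\alpha^2dW^4$. Suppose a sliding-window algorithm outputs an $(\alpha,s)$-solution with probability at least $2/3$ for each fixed stream and time. Then it uses $\Omega(\mathsf{SW})$ bits. On insertion-only streams of length $W$, the same guarantee requires $\Omega(\mathsf{IO})$ bits.*

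The theorem places no restriction on what the algorithm stores or where it puts its centers.

**Theorem 1.2.** *There is a constant $\alpha_0=\alpha_0(z)$ with the following property. Suppose that*

1. *$s=0$ and $\alpha\ge\alpha_0$, or*
2. *$0\le s\le m$ and $\alpha\ge\alpha_0\log^{2z}n$.*

*Then a sliding-window algorithm with $\widetilde O(\mathsf{SW})$ bits outputs an $(\alpha,s)$-solution after every update, with high probability on each fixed stream. For insertion-only streams, $\widetilde O(\mathsf{IO})$ bits suffice. For all $s\le m$ and $\alpha\ge\alpha_0$, the bounds hold with the first terms in (1) replaced by $km$ and $m$, respectively.*

Here $\widetilde O$ hides factors polylogarithmic in $n,d,\Delta$. For $s=0$ and $\alpha\ge\alpha_0$, under the hypotheses of Theorem 1.1, we obtain:

| Model | Bits necessary and sufficient |
|---|---|
| Insertion-only | $\widetilde\Theta\big(m+dk+dm/\alpha\big)$ |
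| Sliding window | $\widetilde\Theta\big(km+dk+dm/\alpha+d\sqrt{km}\big)$ |

A $\frac12$-coreset determines a $(3,0)$-solution, so maintaining one takes $\Omega(km+dk+dm)$ bits. In fixed dimension, the product $km$ in the space bound of Anonymous (2026) is therefore optimal. No algorithm can use $(m+k^{O(1)})\,\mathrm{poly}(d,\log(n\Delta))$ bits. This answers their question negatively for memory. It does not restrict the size of a coreset computed at query time.

In high dimension, a weaker ratio saves memory only up to a point. For $s=0$ and $m\ge k$, the coefficient of $d$ falls like $m/\alpha$ until $\alpha\approx\sqrt{m/k}$, and then stays at $\sqrt{km}$. In insertion-only streams it continues down to $k$. Extra outliers remove the dependence on $m$ altogether: if $s=\gamma m\ge k$, then $\mathsf{SW}$ has order $k/\gamma+dk/(\alpha\gamma)+dk/\sqrt\gamma$.

We give no algorithm for $\alpha<\alpha_0$. For $s>0$ and $\alpha<\alpha_0\log^{2z}n$, a gap remains in the term independent of $d$. We optimize only space, and our query time is exponential in $k$.

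**Technical overview.** Each term of the lower bound has its own cause.

- Each of $k$ clusters may shrink past the outlier budget at a moment the algorithm must know. This costs $km/(s+1)$ bits.
- A group of about $\alpha$ outliers may become a cluster when one nearby point arrives. The new point is a poor center for the group, so the group's location must have been stored. For $s=0$ this costs $dm/\alpha$ bits.
- Consider a *staircase* with $k-1$ groups of each size $J,J-1,\dots,2$, the largest arriving first. As the window moves, each size in turn becomes the largest. The smaller groups fit in the outlier budget when $kJ^2\lesssim m$, so any of about $\sqrt{km}$ locations may be required.

**Our idea.** The algorithm shows that the staircase is the worst case. It counts points through short random projections and keeps full coordinates for only a few candidates. Sampling finds centers for large clusters. For every small size $\theta$, we keep the $\widetilde O(k)$ places that will have $\theta$ unexpired points nearby for the longest time.

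We may thus forget an optimal cluster completely. In that case many remembered places are just as populous, and one of them consists almost entirely of outliers of the optimal solution. We serve those points and discard the forgotten cluster. A separate counting structure selects $k$ good centers from the candidates.

### 1.1 Related Work

**Clustering in sliding windows.** Epasto et al. (2022) proved an $\Omega(k)$ space bound for approximating the cost without outliers. The closest precedent for our $km$ term concerns $k$-center with outliers. For $(1+\varepsilon)$-approximation, de Berg et al. (2021) proved an $\Omega((km/\varepsilon)\log\sigma)$ bound, where $\sigma$ is the spread, in a model that counts stored expiration times; see also de Berg et al. (2023). Our first hard instance builds on their idea of letting a group expire across the outlier threshold.

Pellizzoni et al. (2022) used extra outliers to save memory for $k$-center. Giliberti et al. (2026) proved that factor $4$ for $k$-center needs $\Omega(\sqrt{kW})$ points in a distance-oracle model. Their instance also has phases, one of which is selected by the window. Our square root depends on the outlier budget instead of $W$ and holds at every ratio.

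**Coresets with outliers.** Coresets need $\Omega(m)$ points (Huang et al., 2023), and their Euclidean size is now known up to logarithmic factors (Huang et al., 2026a;b). Those bounds concern the costs of all center sets, and do not bound the memory needed to find one good set. Jiang & Lou (2025) maintain coresets in dynamic streams in $\widetilde O(k+m)\,\mathrm{poly}(d\varepsilon^{-1}\log\Delta)$ space, which Theorem 1.1 excludes for sliding windows. Li & Guo (2018) used extra outliers to make distributed communication independent of $m$.

## 2 Preliminaries

**Notation.** Hidden constants may depend on $z$. High probability means probability at least $1-n^{-c}$ for any desired constant $c$. We let $\lambda$ be a sufficiently large constant times $\log(nd\Delta)$. The points that contribute to $\mathrm{cost}^{(j)}(X,C)$, namely all but the $j$ farthest, are called *retained*. If $n_C(r)$ is the number of points of $X$ farther than $r$ from $C$, then
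$$\#\{\text{retained points farther than }r\text{ from }C\}=(n_C(r)-j)_+.\tag{2}$$

We use the random-access bound, which follows from Fano's inequality (see Nayak, 1999).

**Fact 2.1.** *Alice holds $N$ uniformly random bits and sends Bob one message, using shared randomness. If Bob guesses the bit at a uniformly random index with probability at least $3/5$, then the message has $\Omega(N)$ bits.*

### 2.1 Labels and consistent hashing

Our algorithms store a matrix $\Pi\in\{\pm1\}^{p\times d}$ of independent signs, with $p=O(\log n)$. We call $\Pi x$ the *label* of $x$. With high probability, $\Pi$ multiplies each distance between stream points by a factor in $[\sqrt p/2,2\sqrt p]$ (Achlioptas, 2003). We condition on this event. Labels are then distinct integer vectors of $\widetilde O(1)$ bits.

Moving each optimal center to the nearest point of its cluster at most doubles the distances within that cluster. Hence the optimum of the labels is at most $(4\sqrt p)^z\,\mathrm{OPT}^{(m)}(X)$. So if the labels of some stream points form an $(\alpha,s)$-solution for the labels of $X$, these points form an $(8^z\alpha,s)$-solution for $X$.

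We need a consistent hash in the sense of Czumaj et al. (2022). The following simple one uses the shifted grids of Chan (1998). Set $\Lambda:=p+1$ and $\Gamma:=4\Lambda^2=O(\log^2n)$.

**Lemma 2.2.** *For every $r>0$ there are explicit maps giving each $x\in\mathbb R^p$ a bucket $\varphi_r(x)$ and a set $N_r(x)$ of $\Lambda$ buckets, such that*
$$\|x-y\|\le r\ \Longrightarrow\ \varphi_r(x)\in N_r(y)\ \Longrightarrow\ \|x-y\|\le\Gamma r.$$
*Each bucket is named by a cube of diameter at most $\Gamma r$ that contains its points.*

*Proof.* Take $\Lambda$ grids of half-open cubes with side $4\Lambda r$, shifted by $4ir(1,\dots,1)$ for $i=0,\dots,p$. Let $N_r(y)$ consist of the cubes containing $y$. A coordinate of $x$ is at distance less than $2r$ from at most one multiple of $4r$. There are $p$ coordinates and $p+1$ grids, so in some grid $x$ is at least $2r$ from the boundary of its cube. Let $\varphi_r(x)$ be the first such cube. It contains every $y$ within distance $r$ of $x$, and its diameter is $4\Lambda r\sqrt p\le\Gamma r$. □

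In particular, a ball of radius $r$ meets at most $\Lambda$ buckets of $\varphi_r$.

## 3 Lower Bounds

### 3.1 Hard instances and the main lower bound

**Lemma 3.1.** *Under the hypotheses of Theorem 1.1, the number of bits needed is*

1. *$\Omega(km/(s+1))$ on sliding windows;*
2. *$\Omega(d\sqrt{k\mu})$ on sliding windows, and $\Omega(dk)$ without expiration;*
3. *$\Omega(d\mu/\alpha)$ without expiration;*
4. *$\Omega(\mu)$ without expiration.*

*Proof of Theorem 1.1.* A stream of length $W$ is a valid input in both models. In each model, the largest applicable bound in Lemma 3.1 is at least a constant times their sum. □

In all four reductions, Alice runs the algorithm on a fixed number of points and sends its state. Bob continues the stream and queries a window of exactly $W$ points. By choosing how many points to append, he decides which prefix of Alice's stream expires.

**Sites and regions.** Let $D:=\lceil6\alpha Wd\rceil$. For $0\le i\le4W$, *site* $i$ is the point $g_i:=(1,\dots,1)+iDe_1$, and *region* $i$ is the set $g_i+\{0,1\}^d$. A center is *attached* to a region if it lies within distance $2\alpha Wd$ of it. Regions are more than $4\alpha Wd$ apart, so a center is attached to at most one.

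**Repeated points.** We describe streams $y_1,y_2,\dots$ of length at most $2W$ that contain repetitions. The players actually feed the points $Ly_t+te_1$, where $L:=\lceil16\alpha W^2\rceil$. These are distinct and lie in $[\Delta]^d$. Bob divides the output by $L$.

After this division each point is displaced by at most $2W/L$. By Minkowski's inequality, the $z$-th root of any cost changes by at most $2W^2/L$. So with probability at least $2/3$, Bob obtains for the window $Y$ a set $C$ with
$$\mathrm{cost}^{(m+s)}(Y,C)^{1/z}\le\big(\alpha\,\mathrm{OPT}^{(m)}(Y)\big)^{1/z}+\tfrac14.\tag{3}$$

### 3.2 Expiration times

*Proof of Lemma 3.1(1).* Use $k+1$ sites, and form $\lfloor k/2\rfloor$ disjoint pairs among them. Let $J:=\lfloor m/(s+1)\rfloor+1$. Alice has one bit for each pair $i$ and each $j\in[J]$. For $j=J,\dots,1$ and each pair in turn, she sends $s+1$ copies of one site of the pair, followed by $s+1$ copies of the other. The bit determines their order. She sends at most $3km$ points.

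To read bit $(i,j)$, Bob makes the window start between these two runs. The two sites then have $(j-1)(s+1)$ and $j(s+1)$ of Alice's points. He adds $m-(j-1)(s+1)\ge0$ copies of both, so their counts become $m$ and $m+s+1$. He fills the rest of the window with the other $k-1$ sites, giving each at least $m+s+1$ copies. There is room because $3km+(k+1)(2m+1)\le W$.

The optimum is zero. Each of the $k$ sites with more than $m+s$ copies has a retained point, so by (3) it has a center within distance $1/4$. No center is left for the remaining site, and this reveals the bit. Fact 2.1 applies with $\lfloor k/2\rfloor J=\Omega(km/(s+1))$ bits. □

### 3.3 Locations

Set $q:=k-1$ and $B:=\lfloor100s/q\rfloor+1$. Then $s<qB/100$ and $m/B\ge\mu/200$. A window is *tight with threshold $T$* if it consists of

- more than $m+s$ copies of $g_0$;
- at least $T+B$ points in each of $q$ *target* regions;
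- exactly $m$ points in the remaining *decoy* regions, with at most $T$ in each.

Given the targets and at most $m$ decoy points, Bob *completes* the window as follows. He adds single points at fresh sites until there are $m$ decoy points, and fills the rest with $g_0$. Below, targets and decoys total at most $101m+2k$ points. Since $W\ge60km$, more than $m+s$ places remain for $g_0$.

**Lemma 3.2.** *Let $Y$ be tight, and suppose $|C|\le k$ and $\mathrm{cost}^{(m+s)}(Y,C)^{1/z}\le2\alpha Wd$. Call a target good if it has exactly one attached center and fewer than $B$ discarded points. Then at least $0.98q$ targets are good, and at most $0.01q$ decoys have an attached center.*

*Proof.* The nearest center of a retained point is attached to that point's region. In particular, region $0$ has an attached center. Suppose $f$ targets have none. After setting aside one center for region $0$ and one for each other target, at most $f$ centers remain. So at most $f$ decoys have a center, and at most $f$ targets have more than one.

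Let $f'$ targets have a center but lose at least $B$ points. Counting discarded points gives
$$m+s\ge(m-fT)+f(T+B)+f'B.$$
Hence $f+f'<q/100$. At most $2f+f'$ targets are not good. □

*Proof of Lemma 3.1(2).* Let $J:=\max\{1,\lfloor\sqrt{m/(qB)}\rfloor\}$. Alice has $qJ$ vectors $v_i\in\{0,1\}^d$, one per region, divided into $J$ *steps* of $q$ regions each. For $j=J,\dots,1$, she sends $jB+1$ copies of $g_i+v_i$ for every region $i$ of step $j$.

The steps below $j$ contain at most $qB(j-1)(j+2)/2\le m$ points. Step $j$ itself has at most $\max\{qB,m\}+q\le100m+2k$ points.

To read a bit in step $j$, Bob lets all higher steps expire and completes the window with step $j$ as the targets. The window is tight with threshold $(j-1)B+1$, and its optimum is zero. By (3), the center of a good target $i$ is within $1/4$ of $g_i+v_i$, so rounding recovers $v_i$.

The stream depends on Bob's index only through $j$. He therefore succeeds with probability at least $\frac23\cdot0.98>\frac35$. Fact 2.1 gives $\Omega(dqJ)=\Omega(d\sqrt{k\mu})$ bits. Running the same construction with $J=1$ involves no expiration and gives $\Omega(dk)$. □

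*Proof of Lemma 3.1(3).* Let $A:=\lceil200\cdot40^z\alpha\rceil$. If $qAB>m$, then $\mu/\alpha=O(k)$ and part 2 suffices. Otherwise let $N:=\lfloor m/(AB)\rfloor\ge q$. Alice has vectors $v_1,\dots,v_N\in\{0,1\}^d$ and sends $AB$ copies of each $g_i+v_i$.

Bob picks a uniformly random set of $q$ of these regions containing the region of his bit. These are the targets. He adds $B$ copies of $g_i$ to each target $i$ and completes the window. It is tight with threshold $AB$. Placing centers at $g_0$ and at the points $g_i+v_i$ of the targets costs at most $qBd^{z/2}$. By (3), the output costs at most $2^z\alpha qBd^{z/2}$, so Lemma 3.2 applies.

A good target retains at least $AB/2$ copies of $g_i+v_i$. Hence the number of good targets whose center is farther than $\sqrt d/20$ from this point is at most
$$\frac{2^z\alpha qBd^{z/2}}{(AB/2)(\sqrt d/20)^z}\le\frac q{100}.$$
For every other good target, rounding the center gets at most $d/100$ coordinates wrong, because each wrong coordinate adds at least $1/4$ to the squared distance.

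Given the set of targets, Bob's region is uniform in it and his coordinate is uniform. He succeeds with probability at least $\frac23\cdot0.97\cdot0.99>\frac35$. Fact 2.1 gives $\Omega(dN)=\Omega(d\mu/\alpha)$ bits. □

*Proof of Lemma 3.1(4).* If $qB>m$, then $\mu=O(k)$ and part 2 suffices. Otherwise take $N:=\lfloor m/B\rfloor\ge q$ pairs of sites. Alice encodes one bit per pair by sending $B$ copies of one of its sites. Bob picks $q$ random pairs including his own, and adds $B$ copies of both sites of each.

The $q$ sites with $2B$ points are the targets, and the others hold $NB\le m$ points. The completed window is tight with threshold $B$ and has optimum zero. By (3) and Lemma 3.2, in at least $0.97q$ of the chosen pairs the target has an attached center and its partner has none. Bob succeeds with probability at least $\frac23\cdot0.97>\frac35$, so $\Omega(N)=\Omega(\mu)$ bits are needed. □

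## 4 Matching Summaries

### 4.1 Summary interface and the main upper bound

From now on, distances and costs refer to labels, and $\mathrm{opt}$ is the optimum of the window $X$ with $m$ outliers. We always keep the latest $k$ points, which have cost zero if $|X|\le k+m$. So we consider only times when $|X|>k+m$. Two retained points then share a center, which gives $\mathrm{opt}\ge2^{-z}$.

A *scale* is a power of two between $(nd\Delta)^{-c}$ and $(nd\Delta)^c$. A sufficiently large constant $c$ covers every scale chosen below. Set
$$h:=\lfloor s/5\rfloor,\qquad b:=\lfloor h/k\rfloor+1.$$
Then $k(b-1)\le h<kb$ and $m/b=\Theta(\mu)$.

The summary has two parts. One keeps candidate centers, and the other scores sets of candidates.

**Lemma 4.1 (Candidates).** *Let $a\ge0$ be an integer with $kab\le m$. One can maintain a set $K$ of $\widetilde O(k(a+1)+\mu/(a+1))$ stream points, with $\widetilde O(|K|+km/(s+1))$ further bits, such that with high probability $K$ always contains a set $C$ of at most $k$ centers with*
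$$\mathrm{cost}^{(m+4h)}(X,C)\le O(1+a\Gamma^{2z})\,\mathrm{opt}.$$
*For insertion-only streams, $\widetilde O(k+\mu/(a+1))$ points and $\widetilde O(k+\mu)$ further bits suffice.*

**Lemma 4.2 (Scores).** *One can maintain either of the following scores, valid at all times for every set $C$ of at most $k$ stream points.*

*(a) With $\widetilde O(km/(s+1))$ bits, or $\widetilde O(k+\mu)$ for insertion-only streams:*
$$(2\Gamma)^{-z}\,\mathrm{cost}^{(m+s)}(X,C)\le\mathsf{Score}(C)\le6\,\mathrm{cost}^{(m+4h)}(X,C).$$

*(b) With high probability and $\widetilde O(km)$ bits, or $\widetilde O(k+m)$ for insertion-only streams:*
$$4^{-z}\,\mathrm{cost}^{(m+s)}(X,C)\le\mathsf{Score}(C)\le O\big(\mathrm{cost}^{(m+s)}(X,C)+\mathrm{opt}\big).$$

*Proof of Theorem 1.2.* Store the full coordinates of the points of $K$. Enumerate its nonempty subsets of size at most $k$, and output one of minimum score. For sliding windows choose
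$$a:=\Big\lfloor\min\Big\{\frac{\alpha}{\alpha_0\log^{6z}n},\ \sqrt{\frac m{kb}}\Big\}\Big\rfloor.$$
Then $kab\le ka^2b\le m$ and $|K|=\widetilde O(k+\mu/\alpha+\sqrt{k\mu})$. For insertion-only streams replace the square root by $m/(kb)$, which gives $|K|=\widetilde O(k+\mu/\alpha)$. The matrix $\Pi$ and each stored point take $\widetilde O(d)$ bits.

By Section 2.1, the ratio in the original space is $O(\log^{2z}n+\alpha/\alpha_0)$ with score (a), and $O(1+\alpha/\alpha_0)$ with score (b). For large $\alpha_0$, the first is at most $\alpha$ when $\alpha\ge\alpha_0\log^{2z}n$, and the second is at most $\alpha$ when $\alpha\ge\alpha_0$. Score (a) proves case 2. Score (b) proves the last assertion, which contains case 1. □

### 4.2 Counting and scoring

For a sequence $Y$ of items, let $f(u)$ be the number of occurrences of $u$, and let $T(S):=\sum_{u\notin S}f(u)$. Write $\mathrm{tail}_\kappa(Y):=\min_{|S|\le\kappa}T(S)$. The next lemma is proved in Appendix A.

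**Lemma 4.3.** *Let $\kappa,G\ge1$ be integers, and let items have $\widetilde O(1)$ bits. There is a deterministic structure of $\widetilde O(\kappa G)$ bits that, for any suffix $Y$ of the stream so far, any item $u$ and any set $S$ of at most $\kappa$ items, returns integers satisfying*
$$\Big(1-\frac1G\Big)f(u)-\frac{\mathrm{tail}_\kappa(Y)}{\kappa G}\le\tilde f(u)\le f(u),\qquad T(S)\le\tilde T(S)\le\Big(1+\frac1G\Big)T(S).$$

For every scale $r$, we run this structure on the buckets $\varphi_r(x)$ of the arriving points, with
$$\kappa:=k\Lambda,\qquad G:=\lceil5m/(h+1)\rceil.$$
This takes $\widetilde O(km/(s+1))$ bits. Put $m':=m+4h\le2m$. We use only two consequences.

- **(C1)** We have $\tilde f(u)\le f(u)$. If $\mathrm{tail}_\kappa(Y)\le2m$, then $\tilde f(u)\ge(1-1/G)f(u)-2m/(\kappa G)$.
- **(C2)** We have $\tilde T(S)\ge T(S)$ and $(\tilde T(S)-m'-h)_+\le3(T(S)-m')_+$.

For (C2), note that $m'/G<h+1$. If $T\le m'$, integrality gives $\tilde T\le m'+h$. Otherwise $\tilde T-m'-h\le2(T-m')+1\le3(T-m')$.

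For insertion-only streams we query only the whole stream so far. If $s\ge k$, the space above is already $\widetilde O(\mu)$. If $s<k$, we instead count exactly until more than $\kappa+4m$ buckets have appeared. From then on the tail exceeds $4m\ge2m'$. We then answer $\tilde f=0$ and take $\tilde T$ from a copy of Lemma 4.3 with $G=1$, run from the start. This satisfies (C1) and (C2) in $\widetilde O(k+m)=\widetilde O(k+\mu)$ bits.

*Proof of Lemma 4.2(a).* Let $S_r:=\bigcup_{c\in C}N_r(c)$. Query the structure of scale $r$ on the window, and set
$$\mathsf{Score}(C):=\sum_rr^z\big(\tilde T(S_r)-m-5h\big)_+.$$
Lemma 2.2 gives $n_C(\Gamma r)\le T(S_r)\le n_C(r)$. By (C2),
$$\sum_rr^z\big(n_C(\Gamma r)-m-s\big)_+\le\mathsf{Score}(C)\le3\sum_rr^z\big(n_C(r)-m'\big)_+.$$
Now apply (2). A retained point at distance $\delta\ge1$ contributes at least $(\delta/(2\Gamma))^z$ to the left sum and at most $2\delta^z$ to the right sum. All other retained points are at distance zero. □

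Part (b) is proved in Appendix B.

### 4.3 Maintaining candidates

A *list of capacity $Q$* receives offers, each consisting of a bucket, a priority and a point. It keeps the highest-priority offer for each of at most $Q$ buckets, and evicts the lowest when it overflows. Once the list is full, its minimum priority never decreases. Hence:

- **(L)** At all times after an offer of priority at least $y$, either its bucket is in the list, or the list holds $Q$ distinct buckets of priority at least $y$.

The set $K$ consists of the latest point and the points in two families of lists.

**Lists for large clusters.** For each power of two $w$ with $(a+1)b/2<w\le n$, sample arrivals independently with probability $\min\{1,\lambda/w\}$. For each scale $r$, keep a list $\mathcal A_{r,w}$ of capacity
$$Q_1:=\big\lceil c_1\big(k\Lambda+\lambda k\Gamma^z+\lambda\mu/(a+1)\big)\big\rceil,$$
where $c_1$ is a large constant. A sampled point $x$ is offered with bucket $\varphi_r(x)$ and with its arrival time as priority.

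**Lists for small clusters.** For each scale $r$ and each $\theta\in\{b,2b,\dots,ab\}$, keep a list $\mathcal B_{r,\theta}$ of capacity $3k\Lambda$. When $x$ arrives, first update the counters. For a start time $t$, let
$$F_r(x,t):=\sum_{u\in N_r(x)}\tilde f(u),$$
evaluated on the suffix from time $t$ through $x$. If $F_r(x,t)\ge\theta$ for some $t$, offer $x$ with bucket $\varphi_{2\Gamma r}(x)$ and with the latest such $t$ as priority.

Let $t_0$ be the start of the current window. Call an offer to $\mathcal B_{r,\theta}$ *live* if its priority is at least $t_0$. The point of a live offer has $\theta$ points of $X$ within distance $\Gamma r$, by (C1) and Lemma 2.2. Conversely, $F_r(x,t_0)\ge\theta$ implies that $x$ made a live offer.

For insertion-only streams, one list per scale serves all values of $\theta$. Its priority is $F_r(x,1)$, and an offer is live for $\theta$ if its priority is at least $\theta$. Both properties of live offers still hold. This removes the term $ka$ from $|K|$.

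*Proof of Lemma 4.1.* The size bounds follow from the capacities. Fix a time and an optimal solution, with centers $o_1,\dots,o_k$ and clusters $O_1,\dots,O_k$ of total size $|X|-m$. Call their points *inliers*. Put
$$E_i:=\max\Big\{\frac{\mathrm{opt}}k,\ \sum_{x\in O_i}\|x-o_i\|^z\Big\},\qquad\text{so that}\qquad\sum_iE_i\le2\,\mathrm{opt}.$$
We find pairwise disjoint sets $X_i\subseteq X$ and centers $c_i\in K$ with
$$|X_i|\ge|O_i|-4(b-1),\qquad\sum_{x\in X_i}\|x-c_i\|^z\le O(1+a\Gamma^{2z})E_i.\tag{4}$$
Since $k(b-1)\le h$, this proves the lemma. If $|O_i|<b$, take $X_i=\varnothing$. Whenever $X_i$ is empty, $c_i$ is arbitrary.

*Large clusters: $|O_i|\ge(a+1)b$.* Let $w$ be the power of two with $w\le|O_i|<2w$. Put $\rho:=(2E_i/|O_i|)^{1/z}$, and choose the scale $r\in(\rho/(2\Gamma),\rho/\Gamma]$. At least half of $O_i$ lies within distance $\rho$ of $o_i$. With high probability, one such point $x$ is sampled for $w$.

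The number of window points farther than $r$ from all optimal centers is at most
$$m+\mathrm{opt}/r^z\le m+(2\Gamma)^zkw.$$
By a Chernoff bound, with high probability $O(\lambda m/w+\lambda k\Gamma^z)$ of them are sampled. All other window points occupy at most $k\Lambda$ buckets. So the sampled window points occupy fewer than $Q_1$ buckets.

By (L), the list $\mathcal A_{r,w}$ holds a point $c_i$ in the bucket of $x$. Then $\|c_i-o_i\|\le2\rho$, and $X_i:=O_i$ has cost $O(E_i)$. A union bound covers all times and clusters.

*Small clusters: $b\le|O_i|<(a+1)b$.* In this case $a\ge1$, so $kb\le m$ and $|O_i|<2ab\le2m/k$. Put $\rho_i:=(E_i/b)^{1/z}$, and choose the scale $r_i\in[2\rho_i,4\rho_i)$. Let $P_i$ consist of the points of $O_i$ within distance $\rho_i$ of $o_i$. The definition of $E_i$ gives $|P_i|\ge|O_i|-(b-1)$, and also
$$\text{fewer than }kb\text{ inliers are farther than }\rho_i\text{ from all optimal centers.}\tag{5}$$
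By (5), every subsequence of $X$ has $\mathrm{tail}_\kappa$ at most $m+kb\le2m$ at scale $r_i$.

Let $x_i$ be the last point of $P_i$ to arrive. The buckets of $P_i$ at scale $r_i$ all belong to $N_{r_i}(x_i)$. Summing (C1) over these $\Lambda$ buckets gives
$$F_{r_i}(x_i,t_0)\ge\Big(1-\frac1G\Big)|P_i|-\frac{2m}{kG}\ge|P_i|-\frac{4m}{kG}>|P_i|-b.$$
The left side is an integer, so it is at least $|P_i|-(b-1)$. Let $\theta_i$ be the largest multiple of $b$ that is at most $(|P_i|-(b-1))_+$. Then
$$|O_i|-3(b-1)\le\theta_i\le ab.$$
If $\theta_i=0$, take $X_i=\varnothing$. Otherwise $x_i$ made a live offer to $\mathcal B_{r_i,\theta_i}$. If its bucket is still listed, let $c_i$ be the listed point and put $X_i:=P_i$. Every point of $X_i$ is then within distance $3\Gamma^2r_i$ of $c_i$. If the bucket is not listed, call the cluster *forgotten*.

*Replacing forgotten clusters.* Process these clusters in nondecreasing order of $r_i$. Let $R:=2\Gamma r_i$. By (L), the list $\mathcal B_{r_i,\theta_i}$ holds $3k\Lambda$ live offers in distinct buckets of $\varphi_R$. For each listed point $c$, fix a set $V_c$ of $\theta_i$ window points within distance $R/2$ of $c$.

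A ball of radius $R$ contains at most $\Lambda$ listed points. Exclude the listed points within distance $R$ of an optimal center, or of a center already chosen for a forgotten cluster. More than $k\Lambda$ points remain.

For a remaining $c$, every inlier in $V_c$ is farther than $R/2\ge\rho_i$ from all optimal centers. By (5) there are fewer than $kb$ such inliers, and each lies in at most $\Lambda$ of the sets $V_c$. So for some remaining $c$, the set $V_c$ contains at most $b-1$ inliers. Choose this point as $c_i$, and let $X_i$ be $V_c$ without its inliers. Then $|X_i|\ge|O_i|-4(b-1)$.

The set $X_i$ contains no inliers, so it is disjoint from the sets of all clusters that were not forgotten. Each earlier replacement lies within distance $R/2$ of its center, and that center is farther than $R$ from $c_i$. So $X_i$ is disjoint from these sets too.

For every small cluster, forgotten or not, the cost of $X_i$ is at most $2ab(3\Gamma^2r_i)^z=O(a\Gamma^{2z}E_i)$. This proves (4). □

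## 5 AI Disclosure

This paper, including its proofs, was written by an AI system.

## A The Counting Structure

Lemma 4.3 is a sliding-window analogue of the tail guarantees of Berinde et al. (2010). It combines the counters of Misra & Gries (1982), sparse timestamps as in Lee & Ting (2006), and restarts as in Borassi et al. (2020).

We also use exponential histograms (Datar et al., 2002). With $O(g\log^2n)$ bits, such a histogram gives lower and upper estimates of the number of marked arrivals in any suffix, within factors $1-1/g$ and $1+1/g$.

*Proof of Lemma 4.3.* Let $g:=9G$. We keep one *level* for each power of two $w$ with $1\le w\le2n$. A level divides the stream into epochs and stores only the current and previous ones. At the start of an epoch, all items are *light* and all counters are zero. An arrival of a light item $u$ is processed as follows.

1. Increment the counter of $u$.
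2. If it reaches $w$, reset it to zero and store a *record* consisting of $u$ and the time.
3. If $4\kappa g$ counters are now positive, decrement all of them.

After its $g$-th record an item becomes *heavy*. Its later arrivals in the epoch go to its own exponential histogram. We also store the number of light arrivals and the time of every $w$-th one. The epoch ends with its $4\kappa gw$-th light arrival.

*Space.* An epoch has at most $4\kappa g$ positive counters, $4\kappa g$ records, $4\kappa g$ further timestamps and $4\kappa$ histograms. All levels together take $\widetilde O(\kappa G)$ bits.

*Choice of level.* Step 3 decrements at most $w$ times per epoch. So an item has at most $gw+w\le2gw$ light arrivals in an epoch, and
$$\text{every completed epoch has }\mathrm{tail}_\kappa\ge2\kappa gw.\tag{6}$$
Given $Y$, use the smallest $w$ whose stored epochs cover $Y$. Such a level exists, since no epoch is completed when $w\ge n$. If $w>1$, then $Y$ contains a completed epoch of level $w/2$. By (6),
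$$w\le\mathrm{tail}_\kappa(Y)/(\kappa g).\tag{7}$$

*Light arrivals.* Suppose $u$ has $j$ records in the part of an epoch that lies in $Y$. Estimate its light arrivals there by $(j-1)w+1$ if $j\ge1$, and by $0$ otherwise. This is a lower bound, because each record after the first needs $w$ new arrivals.

The true number is at most $jw+2w$, allowing for the final counter and the decrements. Over two epochs the error is therefore at most $6w$. The timestamps of every $w$-th light arrival give an upper estimate of the total number of light arrivals in $Y$, with error at most $2w$. If $w=1$, every light arrival has a record and both estimates are exact.

*Answers.* Let $\tilde f(u)$ be the light estimate of $u$ plus the lower estimates from its histograms. By (7), the error is at most $f(u)/g+6\,\mathrm{tail}_\kappa(Y)/(\kappa g)$.

For $\tilde T(S)$, start from the upper estimate of all light arrivals. Subtract the light estimates of the items in $S$, and add the upper estimates from the histograms of items outside $S$. The result is at least $T(S)$. If $w>1$, its excess is at most
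$$2w+6\kappa w+T(S)/g\le9T(S)/g=T(S)/G,$$
by (7). If $w=1$, the excess is at most $T(S)/g$. Rounding $\tilde f$ up and $\tilde T$ down preserves all the inequalities. □

## B Constant-Factor Scores

We use finer buckets and sample at several rates, following the approach of Frahling & Sohler (2005) to geometric streams.

*Proof of Lemma 4.2(b).* Let $\ell$ be the number of scales, and put $\tau:=\lceil5\Gamma^z(m+k\lambda\ell)\rceil$. As before, $\kappa=k\Lambda$. Choose an integer $g=\widetilde O(m)$ with $g>2m$ and $2\kappa g>\tau$.

*The structure.* For each scale $r$ and each $j=0,1,\dots,O(\log(nd\Delta))$, sample arrivals independently at rate $2^{-j}$. Feed their buckets under $\varphi_{r/\Gamma}$, with their original times, to level $w=1$ of Appendix A with this value of $g$. The total space is $\widetilde O(km)$ bits.

Call $(r,j)$ *available* if the stored epochs cover the window. By (6), this holds whenever the sampled window has $\mathrm{tail}_\kappa\le\tau$. An available pair gives an upper estimate, within factor $1+1/g$, of the sampled count of every bucket.

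For insertion-only streams, use an exact table of $\kappa+\tau$ counters instead. It is available until it overflows, so it has the same properties. The total space is then $\widetilde O(k+m)$ bits.

*The score.* Given $C$, call a bucket of $\varphi_{r/\Gamma}$ *far* if its cube is farther than $r$ from $C$. Let $M_r$ be the number of window points in far buckets. The cubes have diameter at most $r$, so
$$n_C(2r)\le M_r\le n_C(r).$$
Let $Z_{r,j}$ be the number of these points sampled at rate $2^{-j}$, and let $\hat Z_{r,j}$ be its upper estimate. There are at most $(n+1)^k$ sets $C$. By Chernoff bounds and a union bound, with high probability
$$2^{-j-1}M_r-k\lambda\le Z_{r,j}\le2^{1-j}M_r+k\lambda\tag{8}$$
for all times and all $C,r,j$. Define
$$U_{r,0}:=\lfloor\hat Z_{r,0}\rfloor,\qquad U_{r,j}:=2^{j+1}(\hat Z_{r,j}+k\lambda)\quad(j\ge1).$$
Let $U_r$ be the minimum of $n$ and the values $U_{r,j}$ of the available pairs, and set
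$$\mathsf{Score}(C):=\sum_rr^z(U_r-m-s)_+.$$
By (8), $U_r\ge n_C(2r)$. The lower bound on the score follows from (2), as in part (a).

*The upper bound.* Put $y:=\mathrm{opt}/r^z$. At most $m+\Gamma^zy$ window points are farther than $r/\Gamma$ from the optimal centers, and the others occupy at most $\kappa$ buckets.

If $y\le\max\{m,k\lambda\ell\}$, then $(r,0)$ is available. Since $g>m+s$, the argument for (C2) gives
$$(U_r-m-s)_+\le3\big(n_C(r)-m-s\big)_+.$$

Otherwise $mr^z<\mathrm{opt}$. Take the least $j\ge1$ with $2^{-j}y\le k\lambda\ell$. With high probability, at most $4\Gamma^zk\lambda\ell+k\lambda\le\tau$ of the distant points just counted are sampled. Then $(r,j)$ is available, and (8) gives
$$U_r\le8M_r+6\cdot2^jk\lambda\le8\big(n_C(r)-m-s\big)_++16m+12y/\ell.$$

Multiply by $r^z$ and sum over the scales. By (2), the terms involving $n_C$ total $O(\mathrm{cost}^{(m+s)}(X,C))$. The terms $mr^z$ form a geometric series whose largest term is below $\mathrm{opt}$. The terms $yr^z/\ell$ total at most $\mathrm{opt}$. □
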